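# Exact Recovery of Mangled Clusters: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bressan, Cesa-Bianchi, Lattanzi and Paudice proved that $k$ ellipsoidal clusters with margin can be recovered exactly, in near-linear time, with a number of same-cluster queries logarithmic in the number of points. We give a short, self-contained proof of their theorem through a simplified algorithm. In place of the minimum-volume ellipsoid enclosing a sample, we use the ellipsoid of the sample's second moments. John's theorem then gives way to the Cauchy–Schwarz inequality, the VC generalization bound to the fact that the trace of a projection is its rank, and the tessellation to a greedy net. Markov's inequality is the only tail bound needed. All guarantees of the theorem are retained, and the query bound improves.

## 1 Introduction

In semi-supervised active clustering [2], a set $X$ of $n$ points in $\mathbb R^d$ is split into $k$ hidden clusters. An algorithm must find them by asking whether pairs of points belong together. Bressan et al. [3] showed that $O(\ln n)$ such queries suffice when each cluster is separated from the other points, with some margin, by an unknown ellipsoid.

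Their algorithm, RECUR, repeatedly samples a cluster, encloses the sample in an ellipsoid, and determines which points of the ellipsoid belong to the cluster. The ellipsoid must be large enough to capture a good part of the cluster. It must also be small in the cluster's unknown metric, so that few queries classify its contents. For the minimum-volume enclosing ellipsoid, the first property comes from VC theory. The second comes from John's theorem and is exploited through a carefully graded tessellation.

We show that, for the second-moment ellipsoid, each property has a direct proof of a few lines.

## 2 Preliminaries and definitions

The input is $(X,k,\gamma)$, and $\mathcal C=\{C_1,\dots,C_k\}$ is the hidden partition of $X$. The query $\mathrm{SCQ}(x,y)$ returns $+1$ if $x$ and $y$ share a cluster and $-1$ if they do not. The *rank* of a set or list of vectors is the dimension of its span, and $r\le d$ is the largest rank of a cluster. For a positive semidefinite matrix $W$, write $\|x\|_W=\sqrt{x^\top Wx}$.

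**Definition 1** (Margin [3])**.** $\mathcal C$ has margin $\gamma>0$ if each cluster $C$ admits a positive semidefinite $W$ and a point $c\in\mathbb R^d$ with
$$\|y-c\|_W>\sqrt{1+\gamma}\,\|x-c\|_W\qquad\text{for all }x\in C,\ y\in X\setminus C.$$

The algorithm knows none of $W$, $c$ and $r$. We use the margin through a weaker condition, which is the one-versus-all margin of [4] taken with respect to unknown seminorms.

**Definition 2** (Separation)**.** $\mathcal C$ is $\delta$-separated if each cluster $C$ admits a seminorm $\|\cdot\|_C$ such that, with $D_C$ the diameter of $C$ in that seminorm,
$$\|x-y\|_C>\delta D_C\qquad\text{for all }x\in C,\ y\in X\setminus C.\tag{1}$$

Margin $\gamma$ implies $\delta$-separation for
$$\delta=\tfrac12\big(\sqrt{1+\gamma}-1\big).\tag{2}$$
Indeed, take $\|\cdot\|_C=\|\cdot\|_W$ and $R=\max_{x\in C}\|x-c\|_W$. The triangle inequality gives $D_C\le 2R$ and $\|x-y\|_W>\sqrt{1+\gamma}\,R-R=2\delta R$.

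As in [3], time is measured in the real-number model, and time bounds treat $d$ and $\gamma$ as constants. Query bounds display the dependence on every parameter.

## 3 Our contribution

Theorem 1 of [3] says that, under margin $\gamma$, RECUR outputs $\mathcal C$ with probability 1. With high probability, it takes time $O((k\ln n)(n+k^2\ln k))$ and makes
$$O\big((k\ln n)(k^2d^2\ln k+f(r,\gamma))\big)\ \text{ queries},\qquad f(r,\gamma)=\max\Big\{2^r,\ O\big(\tfrac r\gamma\ln\tfrac r\gamma\big)^r\Big\}.\tag{3}$$
We prove these guarantees for NetRecur, an algorithm that keeps the outer loop of RECUR and simplifies its rounds.

**Theorem 1.** *Suppose $\mathcal C$ has margin $\gamma$. Given $(X,k,\gamma)$, NetRecur always outputs $\mathcal C$. For every fixed $a\ge1$, with probability at least $1-n^{-a}$ it takes time $O((k\ln n)(n+k))$ and makes*
$$O\Big((k\ln n)\big(kd+\max\{2^r,(128\,r/\gamma)^r\}\big)\Big)$$
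*same-cluster queries.*

Compared with (3), the term $k^2d^2\ln k$ becomes $kd$, and the logarithm inside $f$ disappears. Here we read the $O(\cdot)$ in $f$ in the usual way, as asymptotic in $r/\gamma$. Appendix A shows that (3) is also attained if one lets the logarithm vanish at $\gamma=r$.

A round of NetRecur has three steps.

1. **Sampling.** Draw a random pivot $p$ and $16kd$ further points, and keep those in the cluster of $p$.
2. **Computing the ellipsoid.** Take the second-moment ellipsoid of the kept points about $p$, and enlarge it by roughly the square root of its dimension.
3. **Querying a net.** Greedily cover the points of the enlarged ellipsoid by small copies of it, at one query per copy.

Section 5 shows that a round is cheap and makes no mistakes. Section 6 shows that it removes, in expectation, at least a $\frac1{8k}$ fraction of the remaining points.

## 4 Related work

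The model is due to Ashtiani et al. [2], who treated spherical clusters. From [3] we take the overall strategy: learn the part of one cluster that lies in an ellipsoid, remove it, and repeat. The combination of John's theorem with VC bounds reappears in [6], which also uses a stronger type of query.

The closest later work is [4] (see also the journal article [5]). Its algorithm CheatRec inflates the convex hull of a sample. Under a convex hull margin $\delta$, it makes $O(k^2d^5(1+1/\delta)^d\ln(1+1/\delta)\ln n)$ label queries, each worth up to $k$ same-cluster queries. The base of this exponential is better than ours. However, the stated bound does not imply (3), since the exponent is $d$ and the exponential term is multiplied by $k^3$ rather than $k$. The analysis relies on polytope approximation of convex bodies, the VC dimension of polytopes, a Grünbaum-type inequality, and hit-and-run sampling. A second algorithm in [4], mRec, is analyzed by a packing argument. It needs the metrics to be known and comes with no time bound.

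Our tools are classical. Lemmas 2 and 3 adapt the exchangeability proof of Chebyshev's inequality with estimated moments, due to Saw, Yang and Mo [9] and extended to nonsingular covariance matrices by Stellato, Van Parys and Goulart [10]. Cohen et al. [7] use the same leave-one-out computation, in any rank, to estimate leverage scores. Kane et al. [8] use a similar symmetry argument to measure progress in active learning. Random pivots are familiar from correlation clustering [1], and the volume bound for nets is textbook material [11]. Our contribution is to see that these tools suffice for the theorem. The proofs below use no result from these papers.

## 5 Recovering part of a single cluster

For a list $V=(v_1,\dots,v_N)$ of vectors in $\mathbb R^d$, possibly with repetitions, define
$$E(V)=\Big\{\sum_i a_iv_i\ :\ N\sum_i a_i^2\le1\Big\},\qquad E^+(V)=\tfrac43\sqrt{\operatorname{rank}V}\cdot E(V).$$
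Both sets are $\{0\}$ if $V$ is empty. The set $E(V)$ is the *second-moment ellipsoid* of $V$. As a linear image of a ball, it is convex, symmetric about $0$, and full-dimensional in the span of $V$.

The routine below receives a set $U\subseteq X$, a pivot $p\in U$, and a list $S$ of points from the pivot's cluster.

```
Algorithm 1  NetLearn(U, p, S, δ)
1  V ← (x − p : x ∈ S)
2  Y ← U ∩ (p + E⁺(V)),  Z ← ∅
3  while Y ≠ ∅:
4      pick any y ∈ Y (the first time, pick y = p)
5      B ← Y ∩ (y + δ·E(V))
6      if SCQ(p, y) = +1 then Z ← Z ∪ B
7      Y ← Y \ B
8  return Z
```

**Lemma 1.** *Let $\mathcal C$ be $\delta$-separated, and let $C$ be the cluster of $p$. NetLearn returns exactly $C\cap U\cap(p+E^+(V))$. It makes at most $g=(1+3\sqrt r/\delta)^r$ iterations, with one query each.*

*Proof.* Write $E=E(V)$ and $\rho=\operatorname{rank}V$. Since $V$ lies in the span of $C$, we have $\rho\le r$.

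Each $v_i$ is a difference of two points of $C$, so $\|v_i\|_C\le D_C$. By Cauchy–Schwarz, $N\sum_i a_i^2\le1$ implies $\sum_i|a_i|\le1$. Hence every vector of $E$ has seminorm at most $D_C$, and every $z\in B$ satisfies $\|z-y\|_C\le\delta D_C$. By (1), $z\in C$ if and only if $y\in C$. This proves the first claim.

If $\rho=0$, there is a single iteration. Otherwise, note that any two picked points differ by a vector outside $\delta E$. The sets $y+\frac\delta2E$ around the picked points are therefore disjoint. They all lie in $p+(\frac43\sqrt\rho+\frac\delta2)E$. Comparing $\rho$-dimensional volumes, their number is at most $\big(1+\frac{8\sqrt\rho}{3\delta}\big)^\rho\le g$. ∎

The next lemma is the reason why the returned set is large. Let $V_{-i}$ be the list $V$ without its entry of index $i$.

**Lemma 2.** *In any list $V$ of $N$ vectors in $\mathbb R^d$, at least $N/4-2d$ indices $i$ satisfy $v_i\in E^+(V_{-i})$.*

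*Proof.* We may assume $N>8d$. Let $A$ be the matrix with columns $v_1,\dots,v_N$, and let $\rho\le d$ be its rank. Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the row space of $A$. The identities $A=AP$, $P=P^\top=P^2$ and $\operatorname{tr}P=\rho$ give
$$v_i=\sum_jP_{ij}v_j,\qquad \sum_jP_{ij}^2=P_{ii},\qquad \sum_iP_{ii}=\rho.$$
By Markov's inequality, at least $N/4$ indices have $P_{ii}\le\frac{4\rho}{3N}$. Fix one of them and put $h=P_{ii}$, so that $h<\frac14$. Solving the first identity for $v_i$ yields $v_i=\sum_{j\ne i}a_jv_j$ with $a_j=P_{ij}/(1-h)$. In particular, $V_{-i}$ still has rank $\rho$. Moreover,
$$(N-1)\sum_{j\ne i}a_j^2\ \le\ N\,\frac{h-h^2}{(1-h)^2}\ =\ \frac{Nh}{1-h}\ \le\ \Big(\frac43\Big)^2\rho .$$
Thus $v_i\in E^+(V_{-i})$. ∎

## 6 Recovering all clusters

We run the following algorithm with $\delta$ given by (2). A *round* is one pass through its loop.

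```
Algorithm 2  NetRecur(X, k, δ)
1  U ← X,  s ← 16kd
2  while U ≠ ∅:
3      draw p, x_1, …, x_s independently and uniformly from U
4      S ← the list of those x_i with SCQ(p, x_i) = +1
5      Z ← NetLearn(U, p, S, δ)
6      query p against one point of each output cluster built so far;
       add Z to the one that matches, or else make Z a new cluster
7      U ← U \ Z
8  return the output clusters
```

**Lemma 3.** *Let $\mathcal C$ be $\delta$-separated, and let $U_t$ be the set $U$ after $t$ rounds (empty once the algorithm has stopped). Then $\mathbb E|U_t|\le n\,e^{-t/(8k)}$.*

*Proof.* Condition on the set $U\neq\emptyset$ at the start of a round. For the analysis, draw one more independent uniform point $x_0\in U$. It suffices to show that $\Pr(x_0\in Z)\ge\frac1{8k}$, since this probability is the expected fraction of $U$ that the round removes.

Let $C$ be the cluster of $p$. Put $I=\{i\in\{0,\dots,s\}:x_i\in C\}$ and $V'=(x_i-p)_{i\in I}$. Call an index $i$ *good* if $i\in I$ and $x_i-p\in E^+(V'_{-i})$. If $0$ is good, then $V'_{-0}$ is the list used by NetLearn, so $x_0\in Z$ by Lemma 1.

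By symmetry, all $s+1$ indices are equally likely to be good. By Lemma 2, at least $|I|/4-2d$ of them are. Each index belongs to $I$ with probability $\sum_{j=1}^k(|C_j\cap U|/|U|)^2$, which is at least $1/k$ by Cauchy–Schwarz. Therefore
$$\Pr(x_0\in Z)\ \ge\ \frac{\mathbb E|I|/4-2d}{s+1}\ \ge\ \frac1{4k}-\frac{2d}{16kd}\ =\ \frac1{8k}.\qquad∎$$

We can now prove Theorem 1.

**Correctness.** By Lemma 1, each set $Z$ contains $p$ and lies in the cluster of $p$. So the algorithm stops within $n$ rounds and outputs $\mathcal C$, whatever its random choices.

**Number of rounds.** For $t=\lceil8(a+1)k\ln n\rceil$, Markov's inequality and Lemma 3 give $\Pr(U_t\ne\emptyset)\le\mathbb E|U_t|\le n^{-a}$.

**Query cost.** A round makes at most $16kd+g+k$ queries. To bound $g$, put $z=r/\gamma$. By (2),
$$\frac{3\sqrt r}{\delta}=\frac{6\sqrt r\,(\sqrt{1+\gamma}+1)}{\gamma}\le\frac{6\sqrt r\,(2+\sqrt\gamma)}{\gamma}\le12z+6\sqrt z.$$
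The quantity $1+12z+6\sqrt z$ is at most $2$ when $z\le\frac1{64}$, and at most $(64+12+48)z$ otherwise. Hence $g\le\max\{2^r,(128r/\gamma)^r\}$.

**Running time.** Besides $O(n+k)$ work for sampling and bookkeeping, a round makes at most $(g+1)n$ tests of the form $w\in\tau E(V)$. These are trivial if $V$ is empty. Otherwise, compute $\Sigma=\frac1N\sum_iv_iv_i^\top$ once, in time $O(kd^3)$.

If $\sum_ia_iv_i=w$ is solvable, its shortest solution has the form $a_i=v_i^\top u/N$. For coefficients of this form, the equation reads $\Sigma u=w$, and $N\sum_ia_i^2=w^\top u$. So a test consists of solving $\Sigma u=w$ and checking that $w^\top u\le\tau^2$, which takes time $O(d^3)$. For fixed $d$ and $\gamma$, a round therefore takes time $O(n+k)$.

Multiplying the cost of a round by the number of rounds completes the proof of Theorem 1. ∎

## 7 Conclusions

The recovery theorem of [3] follows from a volume comparison, a trace identity and a symmetry argument. The proof uses only condition (1), so it also covers non-convex clusters that are separated in unknown seminorms. It does not settle the dependence on the margin. For fixed $r=d$ and small $\gamma$, our bound grows as $\gamma^{-d}$, while the lower bound of [3] grows as $\gamma^{-(d-1)/2}$.

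## A Supplementary material for Section 3

One could read $f(r,\gamma)$ pointwise, as $\max\{2,\,b\frac r\gamma\ln\frac r\gamma\}^r$ for an absolute constant $b$, so that it drops to $2^r$ near $\gamma=r$. The analysis in [3] does not give this, since it treats every $\gamma>\frac12$ as $\gamma=\frac12$. We show that (3) can be attained even under this reading.

If $\gamma\le0.96r$, then $\ln(r/\gamma)>0.04$, and Theorem 1 suffices with $b=3200$. If $\gamma>0.96r$ and $r<100$, then $g$ is bounded by an absolute constant, and Theorem 1 suffices again.

For the remaining case, use the standard quadratic lift $\phi(x)=(x,xx^\top)\in\mathbb R^{d+d^2}$. Fix a cluster $C$, with $W,c,R$ as in Section 2. Then $\|x-c\|_W^2=\ell(\phi(x))+c^\top Wc$ for a linear functional $\ell$. This quantity lies in $[0,R^2]$ on $C$ and exceeds $(1+\gamma)R^2$ on $X\setminus C$. The seminorms $|\ell(\cdot)|$ therefore make the lifted clustering $\gamma$-separated. Its clusters have rank at most $r(r+3)/2$.

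When $r\ge100$ and $\gamma>0.96r$, we have
$$\tfrac43\sqrt{r(r+3)/2}\le\tfrac43\sqrt{0.515}\;r<\gamma.$$
In NetRecur$(\phi(X),k,\gamma)$ we then always have $E^+(V)\subseteq\gamma E(V)$, so NetLearn stops after its first iteration. By Lemma 3, this run makes $O(k^2d^2\ln n)$ queries with high probability.

Since $r$ is unknown, run the original and lifted instances side by side, alternating their queries, and return the first output. Both runs are always correct, and both meet the time bound of Theorem 1 with high probability. The total number of queries is at most one more than twice that of the cheaper run. This gives (3) for all $r$ and $\gamma$.
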